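# Recurrent neural networks trained from small weights implement arbitrary learning rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Hammer and Tiňo (2003) proved that recurrent networks with small weights have essentially finite memory and generalize independently of the input distribution. They asked whether this benefit survives training, and suggested that vanishing gradients keep training away from weights of high capacity. We show that no distribution independent form of this suggestion is true. For every network size, gradient descent from small random weights can be made to converge, with high probability and up to symmetry, in any prescribed open set of weights. Moreover, once a fixed finite set of examples is mixed into the data, gradient descent implements any learning rule on any finite domain, under a suitable encoding of the domain by sequences. In particular, a single neuron with four weights fits arbitrary labels on arbitrarily many sequences, with all inputs and labels in $[-1,1]$. The recurrent weights exceed the contraction bound of Hammer and Tiňo by as little as one likes, so this bound is sharp even for trained networks.

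## 1 Introduction

A recurrent network applies a fixed number of weights to inputs of any length, and its capacity grows with that length. Its VC-dimension on unrestricted sequences is infinite (Koiran and Sontag, 1998). Lower bounds persist for margin losses when the weights are unbounded (Fathollah Pour and Ashtiani, 2023). These results use weights designed by hand. They do not say whether training ever produces such weights.

Hammer and Tiňo (2003) showed that training starts in a safe region. If all recurrent weights of a tanh network with $n$ neurons are at most $R/n$ in modulus, with $R<1$, the transition function is a contraction. The network is then close to a definite memory machine, and empirical errors converge uniformly for all input distributions. Miller and Hardt (2019) and Chen, Li and Zhao (2020) developed this picture further. Guarantees for trained networks outside this region, such as those of Allen-Zhu and Li (2019) and Wang et al. (2021), concern wide networks and depend on the sequence length.

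Hammer and Tiňo left open whether small initial weights help generalization once the network is actually trained. They also proposed a mechanism. Gradients carry little information about distant inputs (Bengio, Simard and Frasconi, 1994), so training may be unable to find the regions of large VC-dimension. The effective capacity of training would then be smaller than that of the architecture.

We settle the distribution independent version of this question in the negative, in the same model of exact real arithmetic. We use ordinary gradient descent on the squared error, with all weights trained from a small random initialization. For every $n\ge1$ and $R>1$, this algorithm can implement any map from samples to hypotheses while the recurrent weights stay below $R/n$. Vanishing gradients are part of the construction. The gradient sees the last two entries of each sequence, and these leave a record of the sample in the weights. The forward computation on the earlier entries reads the record.

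The closest earlier results are the universality theorems of Abbe and Sandon (2020) and Abbe et al. (2021). There, gradient methods simulate a given learning algorithm on a network and an initialization built for that algorithm. Goel et al. (2022) allow random initialization in a special architecture, with a small probability of success. In convex optimization, gradient descent can overfit when the dimension grows with the sample (Amir, Koren and Livni, 2021; Schliserman, Sherman and Koren, 2024). The idea of storing the sample in the iterate comes from this literature. Here the network is standard, its size is fixed, and the initialization is random and succeeds with high probability. Only the data are designed. Unlike the simulations of Abbe and Sandon, ours is not efficient.

Section 2 fixes notation. Section 3 shows that every region of the weight space can be reached from small weights. Section 4 shows how a network just beyond the contraction bound can read its own weights. Section 5 proves the main theorem, and Section 6 draws the consequences for learnability.

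## 2 Recurrent networks and their training

**Definition 2.1** *A network with $n$ neurons has weights $\theta=(W,v,b,c)\in\mathbb R^{n\times n}\times(\mathbb R^n)^3$. An input $x\in\mathbb R$ acts on the state by*
$$F^x_\theta(u)=\tanh(Wu+vx+b).$$
*A sequence $s=(x_1,\dots,x_l)$, read from left to right, produces the state $u_\theta(s)=F_\theta^{x_l}\circ\dots\circ F_\theta^{x_1}(0)$ and the output $f_\theta(s)=c\cdot u_\theta(s)$.*

**Definition 2.2** *A training set is a finite list of examples $(s,y)$ with $y\in\mathbb R$. We identify it with its empirical distribution $\mu$. Gradient descent with step size $\eta$ is*
$$\theta_{t+1}=\theta_t-\eta\nabla L_\mu(\theta_t),\qquad L_\mu(\theta)=\tfrac12\sum_{(s,y)}\mu(s,y)\,(f_\theta(s)-y)^2 .$$
*It starts at $\theta_0=\epsilon\tilde\theta$, where $\tilde\theta$ has a fixed but arbitrary probability density.*

The empty sequence with label $0$ contributes nothing to the loss. We may therefore give examples any rational masses of total at most one.

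Permuting the neurons does not change $f_\theta$. Neither does flipping neuron $i$, which negates $v_i,b_i,c_i$ and the off-diagonal entries of row and column $i$ of $W$.We call the resulting weights *copies* of $\theta$. These symmetries are orthogonal maps, so they commute with gradient descent.

Two standard facts about analytic maps on connected open sets will be used often. A nonzero analytic function has a null zero set. An analytic map whose Jacobian determinant is not identically zero pulls null sets back to null sets.

**Lemma 2.3** *Assume $Q$ is analytic and has a minimum at $\theta^*$ with positive definite Hessian $H$, where $\eta_0\|H\|<1$. For every small enough closed ball $B$ around $\theta^*$ there are $q>0$ and $\eta_1>\eta_0$ with the following property. If $\|\nabla L-\nabla Q\|_{C^1(B)}\le2q$ and $0<\eta\le\eta_1$, then $\theta\mapsto\theta-\eta\nabla L(\theta)$ contracts $B$ into its interior. As $q\to0$, its fixed point and the Hessian of $L$ there tend to $\theta^*$ and $H$, uniformly in $L$.*

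**Proof.** For small $B$ and $q$, the Hessians of $L$ on $B$ have their spectra in a fixed interval $[\lambda,1/\eta_1]$ with $\lambda>0$. The map has Lipschitz constant at most $1-\eta\lambda$ and moves $\theta^*$ by at most $2q\eta$. Take $2q/\lambda$ smaller than the radius of $B$. The fixed point is within $2q/\lambda$ of $\theta^*$. □

Write $G_\theta=F_\theta^0\circ F_\theta^0$ for the effect of two zero inputs. A fixed point of $G_\theta$ is *attracting* if its Jacobian has spectral radius less than one. Basins always refer to $G_\theta$.

**Lemma 2.4** *An attracting fixed point continues to an analytic function $p(\theta)$. The set of $(\theta,u)$ with $u$ in the basin of $p(\theta)$ is open. On this set, $G_\theta^k(u)\to p(\theta)$ locally uniformly with all derivatives.*

**Proof.** In a suitable norm, $G_\theta$ contracts a small complex ball around the fixed point into its interior, for all nearby complex $\theta$. The iterates converge uniformly there, and Cauchy's estimates give convergence of the derivatives. A point of the basin enters this ball after finitely many steps, and so do all nearby complex pairs $(\theta,u)$. □

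The following network lies just outside the contractive region.

**Definition 2.5** *Fix $1<\gamma<R$, and let $a\in(0,1)$ solve $a=\tanh(\gamma a)$. The* oscillator *$\theta^\circ$ has weights*
$$W_{ij}=-\gamma/n,\qquad v_i=\gamma i,\qquad b_i=0,\qquad c_i=1/(na).$$

## 3 Every region can be reached from small weights

Call $\theta$ *regular* if all $c_i$ are nonzero and the $|v_i|$ are nonzero and distinct. Regular weights are dense, and $\theta^\circ$ is regular. We first show that regular weights are determined to first order by sequences of length two. Identifiability of this kind goes back to Albertini and Sontag (1993), and the use of poles follows Fefferman (1994).

**Lemma 3.1** *Assume $\theta^*=(W,v,b,c)$ is regular.*

*(a) For real $d_i$ and real coefficients, the function*
$$\lambda_0+\sum_{i=1}^n\big[\lambda_i\tanh(v_ix+d_i)+(\lambda_i'+\lambda_i''x)\operatorname{sech}^2(v_ix+d_i)\big]$$
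*has a pole in $\mathbb C$ unless all coefficients other than $\lambda_0$ vanish.*

*(b) Let $P(\theta)\in\mathbb R^n$ be differentiable and let $\xi\ne0$. The derivative of $c\cdot F^x_\theta F^{x'}_\theta(P(\theta))$ at $\theta^*$ in the direction $\xi$ is not identically zero in $(x',x)$.*

**Proof.** (a) Among the nonzero summands, take the one with the largest $|v_i|$. All other summands are holomorphic at $x_0=(\sqrt{-1}\,\pi/2-d_i)/v_i$. Since $x_0$ is not real, there is a double pole at $x_0$ if $(\lambda_i',\lambda_i'')\ne0$. Otherwise there is a simple pole.

(b) Put $d'=b+WP(\theta)$ and $d=b+W\tanh(vx'+d')$. The derivative is
$$\sum_i\big[\xi_{c_i}\tanh(v_ix+d_i)+c_i(\partial_\xi d_i+\xi_{v_i}x)\operatorname{sech}^2(v_ix+d_i)\big].$$
If it vanishes identically, (a) gives $\xi_c=\xi_v=0$ and, for all $x'$,
$$0=\partial_\xi d_i=\xi_{b_i}+\sum_j\big[\xi_{W_{ij}}\tanh(v_jx'+d_j')+W_{ij}\,\partial_\xi d_j'\operatorname{sech}^2(v_jx'+d_j')\big].$$
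A second application of (a) gives $\xi_W=0$ and $\xi_b=0$. □

Taking $P=0$, we find finitely many sequences of length two whose gradients at $\theta^*$ span the weight space. Label them by $f_{\theta^*}$ and give them small rational masses, of total less than one. Their loss $Q$ satisfies the assumptions of Lemma 2.3 for any given $\eta_0$. We call it a *base loss* for $\theta^*$.

It remains to carry a random initialization into $B$. Let $\Omega$ be the set of weights with all $v_i\neq0$. A *potential* is a function on $\Omega$ that takes equal values on copies and, for positive $v_i$, has the form
$$\Psi(\theta)=\sum_ic_i\Big[g(v_i)+b_ih(v_i)+\sum_jW_{ij}\,k(v_i,v_j)\Big]$$
with smooth $g,h,k$. Examples can imitate a potential at one small scale and be invisible at larger scales.

**Lemma 3.2** *Let $\Psi$ be a potential, $K\subset\Omega$ compact and $\kappa>0$. There are finite linear combinations $\Psi^\rho$ of functions $\theta\mapsto f_\theta(s)$, with $s$ of length at most two, such that*
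$$\limsup_{\rho\to0}\ \sup_{\theta\in K}\big|(\nabla\Psi^\rho)(\rho\theta)-\nabla\Psi(\theta)\big|\le\kappa,$$
*and $\Psi^\rho\to0$ in $C^2$ on every compact subset of $\Omega$.*

**Proof.** For $t>0$, both $(1-\tanh t)/2$ and $(\operatorname{sech}^2t)/4$ have the form $\phi(t)=\sum_{j\ge1}a_je^{-2jt}$ with $a_1=1$ and $|a_j|\le j$. By induction, the Dirichlet inverse $(a_j')$ satisfies $|a_j'|\le j^3$. Hence, for $x>0$,
$$e^{-2xv}=\sum_ja_j'\,\phi(jxv),$$
with convergence in $C^1$ on compact intervals of positive $v$. By Weierstrass' theorem, these exponentials span a dense subspace of $C^1$ on such an interval.

The functions $\operatorname{sech}^2(xv)$, $x>0$, therefore span a dense subspace. So do the differences $\tanh(x'v)-\tanh(xv)$, as one sees by letting $x'\to\infty$. The products $\operatorname{sech}^2(xv)\tanh(x'v')$ span a dense subspace of $C^1$ on a square, because polynomials do.

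For $x,x'>0$, consider the three functions
$$\tfrac12\big[f_\theta(\tfrac x\rho)-f_\theta(-\tfrac x\rho)\big],\qquad
\tfrac1{2\rho}\big[f_\theta(\tfrac x\rho)+f_\theta(-\tfrac x\rho)\big],\qquad
\tfrac1{2\rho}\big[f_\theta(\tfrac{x'}\rho,\tfrac x\rho)-f_\theta(-\tfrac{x'}\rho,\tfrac x\rho)\big].$$
Evaluate them at $\rho\theta$ and divide by $\rho$. By Taylor's formula, the results converge in $C^1(K)$ to
$$\sum_ic_i\tanh(v_ix),\qquad\sum_ic_ib_i\operatorname{sech}^2(v_ix),\qquad\sum_{i,j}c_iW_{ij}\operatorname{sech}^2(v_ix)\tanh(v_jx').$$
This gives the first assertion, with functions of the first kind used only in differences.

On a compact subset of $\Omega$, each output above tends to $\pm\sum_ic_i\operatorname{sign}v_i$, according to the sign of the last input. The error and its first two derivatives are exponentially small in $1/\rho$. The limits cancel in each combination used, which proves the second assertion. □

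Five gradients of potentials suffice to remove the randomness of the initialization.

**Lemma 3.3** *Let $K_0$ be a compact set on which the $|v_i|$ are nonzero and distinct, and so are the $|c_i|$. Let $U$ be a neighbourhood of a regular $\theta^*$. There are potentials $\Psi_1,\dots,\Psi_5$ such that the sets $K_j=\nabla\Psi_j(K_{j-1})$ lie in $\Omega$ and every point of $K_5$ has a copy in $U$.*

**Proof.** We may pass to a copy with positive $v_i$ at each stage. If the $v_i$ are uniformly separated, the last term of a potential can be made equal to $W_{ii}\tilde k(v_i)$ for any smooth $\tilde k$, by supporting $k$ near the diagonal. It can also be made equal to $\sum_jW_{ij}|v_i-v_j|$.

For a point of $K_0$ with positive $v$, write $c_i=\sigma_im_i$ with $\sigma_i=\pm1$ and $m_i>0$. Let $r_i$ be the rank of $m_i$ in increasing order, and let $\zeta>0$ be small. The table lists the bracket in $\Psi_j$ and the point obtained by applying $\nabla\Psi_j$. In the first row, the neurons with $\sigma_i=-1$ have afterwards been flipped. The biases and all unlisted entries of $W$ are zero.

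| $j$ | bracket | new $c_i$ | new $v_i$ | new $W$ |
|---|---|---|---|---|
| 1 | $1+\zeta v_i+\zeta W_{ii}$ | $\sigma_i+O(\zeta)$ | $\zeta m_i$ | $W_{ii}=\zeta\sigma_im_i$ |
| 2 | $1+W_{ii}v_i$ | $1+O(\zeta)$ | $\zeta m_i+O(\zeta^2)$ | $W_{ii}=O(\zeta)$ |
| 3 | $1+v_i^2/2+\sum_lW_{il}$ | $1+O(\zeta)$ | $\zeta m_i+O(\zeta^2)$ | $W_{il}=1+O(\zeta)$ |
| 4 | $1+2(n+1)v_i+\sum_lW_{il}\lvert v_i-v_l\rvert$ | $1+O(\zeta)$ | $4r_i+O(\zeta)$ | $W_{il}=O(\zeta)$ |

In the fourth row, the derivative with respect to $v_i$ is
$$2(n+1)c_i+\sum_{l\ne i}(c_iW_{il}+c_lW_{li})\operatorname{sign}(v_i-v_l),$$
and the signs sum to $2r_i-n-1$. For small $\zeta$, the $v_i$ remain positive and uniformly separated at every stage.

Permute the neurons so that $r_i=i$. Choose $\Psi_5$, independently of $\zeta$, with
$$g(4i)=c_i^*,\quad g'(4i)=v_i^*,\quad h(4i)=b_i^*,\quad k(4i,4l)=W_{il}^*.$$
Its gradient at the fourth point is $\theta^*+O(\zeta)$. □

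**Theorem 3.4** *Let $\theta^*$ be regular and $\eta_0,\delta>0$. Let $Q$ be a base loss, with $B\subset\Omega$ and $q$ as in Lemma 2.3. For every small enough $\epsilon$ there is a training set $\nu$ of sequences of length at most two such that:*

1. *$\|\nabla L_\nu-\nabla Q\|_{C^1(B)}\le q$.*
2. *With probability greater than $1-\delta$, gradient descent with step size $\eta_0$ has $\max|W_{ij}|<1/n$ at times $0,\dots,4$, and $\theta_5$ has a copy in the interior of $B$.*

*On this event, training converges to a copy of a point of $B$. Thus every nonempty open set of weights can be reached in this way.*

**Proof.** Take $K_0$ as in Lemma 3.3, containing $\tilde\theta$ with probability greater than $1-\delta$. Apply that lemma with $U=\operatorname{int}B$. Let $K_5'$ be the union of the copies of $B$. Working backwards, choose compact neighbourhoods $K'_{j-1}\subset\Omega$ of $K_{j-1}$ with $\nabla\Psi_j(K'_{j-1})\subset\operatorname{int}K_j'$.

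Put $\rho_5=1$ and start with the function $Q$. For $j=5,4,\dots,1$, subtract $(\rho_j/\eta_0)\Psi_j^{\rho_{j-1}}$, taken from Lemma 3.2 for $K'_{j-1}$ and a small enough $\kappa$. We claim that, for all small $\rho_{j-1}$, the resulting gradient step maps $\rho_{j-1}K'_{j-1}$ into the interior of $\rho_jK_j'$.

Indeed, every $f_\theta(s)$ has zero gradient at $\theta=0$. So on $\rho_{j-1}K'_{j-1}$, the point $\theta$ and the gradients of all previously chosen terms tend to zero with $\rho_{j-1}$. The new term contributes $\rho_j\nabla\Psi_j(\theta/\rho_{j-1})$, up to an error of $2\kappa\rho_j$. This proves the claim. The new term also tends to zero in $C^2$ on $B$ and on the sets already treated, so the earlier inclusions persist. At the last stage, $\rho_0=\epsilon$ can be any sufficiently small number.

The final function has the form $Q-\sum_l\lambda_lf_\theta(s_l)$. Add the examples $(s_l,\lambda_l/\omega)$, each with a small rational mass $\omega$, to those defining $Q$. The resulting loss differs from that function by a constant and by $\frac\omega2\sum_lf_\theta(s_l)^2$. For small $\omega$, all the inclusions and the bound on $B$ persist. Lemma 2.3 gives convergence. □

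These training sets contain large inputs and labels. For the oscillator with one neuron, neither is needed.

**Lemma 3.5** *Let $n=1$, and label the six sequences $\pm(a)$, $\pm(a/2)$, $\pm(a,0)$ by $f_{\theta^\circ}$. The labels lie in $[-1,1]$. For suitable rational masses, the loss $Q$ has a nondegenerate minimum at $\theta^\circ$ and the following holds for every small enough step size. With probability tending to one as $\epsilon\to0$, gradient descent converges to a copy of $\theta^\circ$, and $-R<w<1$ throughout.*

**Proof.** The labels are $\pm1$, $\pm\tanh(\gamma a/2)/a$ and $\mp1$. Write $Q=(1-\kappa)Q_1+\kappa Q_2$ with $0<\kappa\le1/2$, where $Q_j$ is the mean loss on the sequences of length $j$. The symmetries of the data and of the network make $Q$ even in $b$ and even in $(v,c)$. In particular, the set $b=0$ is invariant. For a small $r>0$ put
$$\Sigma=\{\,|w|\le\tfrac12,\ b=0,\ r\le v+c\le2r,\ |v-c|\le\tfrac12(v+c)\,\}.$$

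*Leaving the origin.* The function $Q$ is constant on $c=0$. With $N=|v|+|c|$, the two symmetries give
$$\partial_vQ=-\lambda c+O(N|\theta|),\quad\partial_cQ=-\lambda v+O(N|\theta|),\quad\partial_wQ=O(N^2),\quad\partial_bQ=O(|b|N^2).$$
The estimates and a positive lower bound on $\lambda$ are uniform in $\kappa$.

Almost surely $v+c\ne0$ initially, and after a flip it is positive. The linearized iteration enters the cone $|v-c|<(v+c)/2$ in finitely many steps. So does the true iteration when $\epsilon$ is small. While $|\theta|$ is small, the cone is invariant and $v+c$ grows at each step by a factor between $1+\eta\lambda/2$ and $2$.

Until $v+c$ reaches $r$, we therefore have $\sum_t\eta N_t^2=O(r^2)$. This gives $w=O(\epsilon+r^2)$ and $b=O(\epsilon)$, so $|\theta|$ does stay small. Thus $r$ can be fixed independently of $\kappa$ and of the small step size so that the iterates come within $O(\epsilon)$ of $\Sigma$.

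*The gradient flow of $Q_1$ from $\Sigma$.* Put $x_1=a$, $x_2=a/2$ and $t_j=\tanh(vx_j)$, and let $e_j=ct_j-y_j$ be the residuals. Up to a time scale,
$$\dot c=-\sum_je_jt_j,\qquad\dot v=-c\sum_je_jx_j\operatorname{sech}^2(vx_j).$$
Initially both residuals are negative and the loss is below its constant value on the axes. So the orbit and its limit points have $v,c>0$.

Put $S_j=\sinh(2vx_j)/x_j$. Then $S_1>S_2$ and $\partial_v\log t_j=2/S_j$. Hence $t_2/t_1$ is strictly increasing, and $\nabla e_1,\nabla e_2$ are linearly independent. The only critical point in the quadrant is therefore $(v,c)=(\gamma,1/a)$.

Since $\nabla e_1\cdot\nabla e_2>0$, the orbit cannot enter the region where both residuals are positive. By the monotonicity of $t_2/t_1$, it follows that $e_2\le0$ when $v\le\gamma$. Likewise $e_1\le0$, and hence $c\le1/a$, when $v\ge\gamma$. For $I_j=c^2-\sinh^2(vx_j)/x_j^2$, differentiation gives
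$$\dot I_1=2ce_2t_2(S_1/S_2-1),\qquad\dot I_2=2ce_1t_1(S_2/S_1-1).$$
So $I_1$ does not increase while $v\le\gamma$, and $I_2$ does not decrease while $v\ge\gamma$. Each such period begins in $\Sigma$ or on the segment $v=\gamma$, $0<c\le1/a$. The orbit is thus bounded, and it converges to $(\gamma,1/a)$.

*The flow of $Q$.* Fix $\gamma'\in(\gamma,R)$. Take a small disc $D$ around $(\gamma,1/a)$ on whose boundary $-\nabla Q_1$ points strictly inwards. For small $\kappa$, the flow of $Q$ takes $\Sigma$ into $[-\frac34,\frac34]\times D$ in bounded time, with $|w|\le\frac34$ on the way.

The third residual $c\tanh(w\tanh(va))+1$ has positive derivative in $w$. For small $D$, it is negative at $w=-\gamma'$ and positive at $w=\frac34$. Hence $[-\gamma',\frac34]\times D$ is invariant for small $\kappa$. At a critical point in this box the third residual vanishes, and then so do the other two. The flow therefore converges to $\theta^\circ$.

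This minimum is nondegenerate. The three residuals have independent gradients in $(w,v,c)$, and $\nabla f_\theta(a)+\nabla f_\theta(-a)$ at $\theta^\circ$ is a nonzero vector in the direction of $b$. The flow takes a neighbourhood of $\Sigma$ in $\mathbb R^4$ into the interior of the ball of Lemma 2.3 in bounded time, with $-R<w<1$. So does gradient descent with any small enough step size. □

## 4 An oscillating network can read its own weights

Let $\bar u$ be the mean of the entries of $u$, and let $\mathbf 1=(1,\dots,1)$. At the oscillator,
$$G(u)=\tanh(\gamma\tanh(\gamma\bar u))\,\mathbf 1 .$$
The points $\pm a\mathbf 1$ are attracting, and their basins are the sets $\pm\bar u>0$. They continue to fixed points $p_\pm(\theta)$, which are exchanged by $F^0_\theta$. A state has *phase* $\sigma$ if it lies in the basin of $p_\sigma$. A single input pulse resets the phase if it exceeds a threshold that depends on the weights.

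**Lemma 4.1** *There are an open interval $J\subset(0,1)$ and an analytic function $\tau$ from a neighbourhood of $\theta^\circ$ to $J$, with $\nabla\tau\ne0$, such that the following holds for $x\in J$. The map $F^0_\theta F^x_\theta$ sends $0$ and $p_-$ to phase $-$. It sends $p_+$ to phase $+$ if $x<\tau(\theta)$, and to phase $-$ if $x>\tau(\theta)$.*

**Proof.** At $\theta^\circ$, the mean of $F^x(p_+)$ is $\frac1n\sum_i\tanh(\gamma ix-\gamma a)$. This function has positive derivative and a zero $\tau^\circ\in(0,a]$. At that point, $F^0F^x(p_+)$ vanishes and has $x$-derivative $-\kappa\mathbf 1$ with $\kappa>0$.

As in Irwin's (1970) proof of the stable manifold theorem, consider the equations
$$u_0=F_\theta^0F_\theta^x(p_+(\theta)),\qquad u_{k+1}=G_\theta(u_k),$$
for $x$ and a bounded sequence $(u_k)$. At $\theta^\circ$ they are solved by $(\tau^\circ,0)$, with linearization
$$(\dot x,(e_k))\mapsto\big(e_0+\kappa\dot x\mathbf 1,\ (e_{k+1}-\gamma^2\bar e_k\mathbf 1)_k\big).$$
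This operator is bijective. Since $\gamma^2>1$, a bounded right-hand side determines a unique bounded sequence $(\bar e_k)$, and this determines $\dot x$ and $(e_k)$. The analytic implicit function theorem gives a solution $x=\tau(\theta)$, with $\sup_k|u_k|_\infty\to0$ as $\theta\to\theta^\circ$. Multiplying $v$ by $\lambda$ divides $\tau$ by $\lambda$, so $\nabla\tau\ne0$.

Let $(u_k')$ be the orbit for a nearby $x\ne\tau(\theta)$, and put $e_k=u_k'-u_k$. Then $e_0$ lies in the cone $|e|_\infty\le2|\bar e|$, and $\bar e_0$ has the sign of $\tau(\theta)-x$.

Fix a small $r>0$. On $|u|_\infty\le r$, the Jacobian of $G_\theta$ is close to $e\mapsto\gamma^2\bar e\mathbf 1$. While $u_k'$ stays there, the cone is preserved, and $\bar e_k$ keeps its sign and grows geometrically. So there is a first $k$ with $|u_k'|_\infty>r$. If $\sup_k|u_k|_\infty\le r/8$, then $\bar u_k'$ has modulus greater than $r/4$ and the sign of $\tau(\theta)-x$.

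By Lemma 2.4 and compactness, all states in $[-1,1]^n$ with $\pm\bar u\ge r/4$ have phase $\pm$ when $\theta$ is near $\theta^\circ$. This proves the assertion about $p_+$. At $(\theta^\circ,\tau^\circ)$, the images of $0$ and $p_-$ have negative mean, and the remaining assertion follows by openness. □

A decreasing train of pulses can now evaluate any step function of the threshold.

**Lemma 4.2** *Let $\chi:\mathbb R\to\{\pm1\}$ have finitely many discontinuities. Let $K$ be a compact subset of the domain of $\tau$ such that $\tau(K)$ contains none of them. There is a sequence $\pi$ over $[0,1]$ such that $u_\theta(\pi)$ has phase $\chi(\tau(\theta))$ for every $\theta\in K$.*

**Proof.** Applied to $p_\pm$, the block $(x,0)$ sets the phase to $-$ if $x>\tau$ and preserves it if $x<\tau$. A single zero exchanges the phases. Hence $(0,x,0,0)$ sets the phase to $+$ if $x>\tau$ and preserves it if $x<\tau$.

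Choose $x_0\in J$ above $\tau(K)$. Let $x_1>\dots>x_k$ be the discontinuities of $\chi$ in $J$ below $x_0$. Start with $(x_0,0)$, which produces phase $-$. For $j=0,\dots,k$, append an even number of zeros and then the block with pulse $x_j$ that sets the phase to the value of $\chi$ just below $x_j$. By Lemma 2.4, enough zeros make the block act on phases as it does at $p_\pm$, uniformly on $K$. The final phase is set by the last $x_j$ exceeding $\tau(\theta)$, so it equals $\chi(\tau(\theta))$. □

We also need to control such sequences while training is on its way to the oscillator. For $n\ge2$, let $\mathcal T=\{\max|W_{ij}|<1/n\}$. There $F^0_\theta$ is a contraction, and we denote its fixed point by both $p_+$ and $p_-$.

For $n=1$ and $w<1$, the function $u-F^0_\theta(u)$ has positive derivative. So $F^0_\theta$ has a unique fixed point $p_0(\theta)$, analytic in $\theta$. In this case let
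$$\mathcal T=\{w<1,\ (F_\theta^0)'(p_0)\ne-1\}.$$
This open set has full measure in $\{w<1\}$.

**Lemma 4.3** *For $n=1$ and $\theta\in\mathcal T$, either $p_0$ is attracting and attracts every state, in which case we put $p_\pm=p_0$, or $G_\theta$ has attracting fixed points $p_-<p_0<p_+$ that attract all states except $p_0$.*

**Proof.** The case $|w|<1$ is clear. For $w\le-1$, the map $G$ is increasing and bounded. Its Schwarzian derivative is negative, because that of $\tanh$ is $-2$ and negativity is preserved by composition (Singer, 1978). Equivalently, $(G')^{-1/2}$ has positive second derivative. So $I=\{G'\ge1\}$ is empty or a compact interval, with $G'>1$ in its interior.

Suppose $G'(p_0)<1$. Another fixed point of $G$ and its image under $F^0$ would lie on opposite sides of $p_0$. Rolle's theorem would then give points of $I$ on both sides, which is impossible.

Suppose $G'(p_0)>1$. Then $G(u)-u$ increases on $I$ and decreases outside it. So it has exactly two further zeros, both outside $I$. In both cases the assertion follows, since orbits of $G$ are monotone. □

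## 5 Training implements arbitrary learning rules

**Definition 5.1** *Let $Z$ be a finite set. A* sample *is a list of pairs $(z,y)\in Z\times\{\pm1\}$ in which no $z$ has both labels. A* learning rule *$A$ assigns a labelling in $\{\pm1\}^Z$ to each sample, depending only on the set of pairs that occur.*

*Fix a training set $\nu$, called the* primer, *and numbers $\alpha>0$ and $m$. Consider a list of at most $m$ items, consisting of examples of $\nu$ and a sample. Its empirical distribution $\mu$ is* admissible *if $\|\mu-\nu\|_1\le\alpha$. We write $A(\mu)$ for the value of $A$ on the sample.*

An encoding $z\mapsto s_z$ by sequences turns each admissible $\mu$ into a training set.

**Theorem 5.2** *Let $n\ge1$, $R>1$ and $\delta,\eta_0>0$. For every small enough $\epsilon$ there are a primer $\nu$, a number $\alpha>0$ and an open interval around $\eta_0$ such that the following holds for all but countably many step sizes in this interval.*

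*For every finite $Z$, every $m$ and every learning rule $A$, there are sequences $s_z$ over $[-1,1]$ with the following property. With probability at least $1-\delta$, simultaneously for all admissible $\mu$, gradient descent on $\mu$ converges to weights $\theta_\infty$ with*
$$|f_{\theta_\infty}(s_z)-A(\mu)_z|<\delta\qquad\text{for all }z\in Z.$$
*On this event, all iterates satisfy $\max|W_{ij}|<R/n$ and lie in a bounded set independent of $Z$, $m$ and $A$.*

*For $n=1$ and small $\eta_0$, the primer can be taken to consist of the six examples of Lemma 3.5.*

The sequences will have the form
$$s_z=(\pi_z,\ 0^{2k},\ x',\ x_z),$$
where $0^{2k}$ is a long run of zeros. The prefix $\pi_z$ selects a phase. The zeros erase everything else about the prefix, including its contribution to the gradient. The small *tag* $x_z$ lets the example leave a trace in the weights.

Let $Q$ be a base loss for $\theta^\circ$, or the loss of Lemma 3.5, and let $H$ be its Hessian at $\theta^\circ$. For $\sigma,y\in\{\pm1\}$ put
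$$\phi_\sigma(\theta,x)=c\cdot F_\theta^xF_\theta^{x'}(p_\sigma(\theta)),\qquad\ell_{\sigma,y}=\tfrac12(\phi_\sigma-y)^2.$$
These functions are analytic on $\mathcal T$ and near $\theta^\circ$. At $\theta^\circ$ with $x=x'=0$ we have $\phi_\sigma=\sigma$.

**Lemma 5.3** *There are arbitrarily small $x'$ such that, for both $\xi=\nabla\tau(\theta^\circ)$ and $\xi=H^{-1}\nabla\tau(\theta^\circ)$, the constant $1$ and the four functions*
$$S^\xi_{\sigma,y}(x)=\xi\cdot\nabla_\theta\ell_{\sigma,y}(\theta^\circ,x)$$
*are linearly independent on every interval.*

**Proof.** Put $\psi_\sigma=\xi\cdot\nabla_\theta\phi_\sigma(\theta^\circ,\cdot)$. By Lemma 3.1(b) and analyticity, these functions are nonzero for all $x'$ outside a discrete set. Both $\phi_\sigma(\theta^\circ,\cdot)$ and $\psi_\sigma$ have the form in Lemma 3.1(a), with $\lambda_0=0$. All the $d_i$ equal one number $d^\sigma$, which is close to $\sigma\gamma a$ for small $x'$.

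The poles belonging to neuron $i$ and phase $\sigma$ have real part $-d^\sigma/(\gamma i)$. These $2n$ numbers are distinct. So $\psi_\sigma$ has a pole that is also a pole of $\phi_\sigma$, and at which $\phi_{-\sigma}$ and $\psi_{-\sigma}$ are holomorphic.

Since $S^\xi_{\sigma,y}=(\phi_\sigma-y)\psi_\sigma$, a nontrivial combination of the four functions has the form $\sum_\sigma(\lambda_\sigma\phi_\sigma+\lambda_\sigma')\psi_\sigma$ with some $(\lambda_\sigma,\lambda_\sigma')\ne0$. It has a pole, so it is not constant. □

We now fix all constants, independently of $Z$, $m$ and $A$. Choose $x'$ as in Lemma 5.3, a compact interval $X\subset[-1,1]$ around $0$, and a ball $B\subset\Omega$ around $\theta^\circ$. Take them so small that Lemmas 2.3 and 4.1 apply, $\max|W_{ij}|<R/n$ on $B$, and $|\phi_\sigma-\sigma|<\delta$ on $B\times X$. Take $q$ small enough for Lemma 2.3 and for Lemma 5.4 below.

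Theorem 3.4 or Lemma 3.5 provides a primer $\nu$ with $\|\nabla L_\nu-\nabla Q\|_{C^1(B)}\le q$. It also provides a time $t_0$ and a compact set of initial weights from which
$$\theta_t\in\mathcal T\cap\{\max|W_{ij}|<R/n\}\quad(t<t_0),\qquad\theta_{t_0}\in\operatorname{int}B.\tag{1}$$
This set contains a copy of $\theta_0$ with probability greater than $1-\delta$. In the case of Lemma 3.5, we use that the gradient step is analytic with invertible Jacobian at $\theta^\circ$, so the iterates almost surely avoid the null set $\{w<1\}\setminus\mathcal T$. We restrict attention to this event and replace $\theta_0$ by such a copy. Its law remains absolutely continuous.

For a *pattern* $\beta\in\{\pm1\}^Z$ and tags $(x_z)\in X^Z$, let $L_{\mu,\beta}$ be the loss obtained from $L_\mu$ by charging $\ell_{\beta_z,y}(\theta,x_z)$ for the pair $(z,y)$. Put
$$T_{\mu,\beta}(\theta)=\theta-\eta\nabla L_{\mu,\beta}(\theta).$$
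On compact sets, $L_{\mu,\beta}-L_\nu$ is $O(\alpha)$ in $C^2$, uniformly in $Z$, the pattern and the tags. We can therefore fix $\alpha$ and an interval of step sizes around $\eta_0$, contained in $(0,\eta_1)$, so that two things hold.

- The bound $\|\nabla L_{\mu,\beta}-\nabla Q\|_{C^1(B)}\le2q$ is satisfied.
- Property (1) holds for every run $\theta_{t+1}=T_{\mu,\beta_t}(\theta_t)$, whatever the patterns $\beta_t$ are.

Each $T_{\mu,\beta}$ then contracts $B$ to a point $\theta_{\mu,\beta}$, which is analytic in the tags and independent of $\eta$. Write $+$ for the pattern with all entries $1$. The *signature* of $(\mu,\beta)$ is the set of triples $(z,y,\beta_z)$ with $\mu(z,y)>0$. The next lemma says that the single number $\tau(\theta_{\mu,\beta})$ records the signature.

**Lemma 5.4** *Assume $q$ is small enough, depending only on $Q$, $x'$, $X$ and $B$. For every $Z$ and $m$ there are tags such that, for all admissible $\mu$ and $\mu'$:*

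1. *$\tau(\theta_{\mu,\beta})\ne\tau(\theta_{\mu',\beta'})$ whenever the signatures differ.*
2. *$\nabla\tau\cdot\nabla L_{\mu,\beta}\ne0$ at $\theta_{\mu,+}$ whenever $\beta_z=-1$ for some $z$ in the sample of $\mu$.*

**Proof.** These are finitely many conditions of the form that an analytic function on $X^Z$ is nonzero. It suffices to show that none of these functions vanishes identically. Below, $o(1)$ refers to $q\to0$ and is uniform in all other data.

1. If $(z,y)$ occurs in $\mu$, implicit differentiation and Lemma 2.3 give
$$\frac{\partial\,\tau(\theta_{\mu,\beta})}{\partial x_z}
=-\mu(z,y)\,\nabla\tau^{\top}(\nabla^2L_{\mu,\beta})^{-1}\,\partial_x\nabla_\theta\ell_{\beta_z,y}
=-\mu(z,y)\big[(S^\xi_{\beta_z,y})'(x_z)+o(1)\big],$$
with $\xi=H^{-1}\nabla\tau(\theta^\circ)$. If $z$ does not occur, the derivative is zero. By Lemma 5.3 there is $\kappa>0$ such that
$$\sup_X\Big|\sum_{\sigma,y}\lambda_{\sigma,y}(S^\xi_{\sigma,y})'\Big|\ge\kappa\sum_{\sigma,y}|\lambda_{\sigma,y}|$$
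for all coefficients. Choose a $z$ at which the signatures differ, and let $M>0$ be the sum of its masses in $\mu$ and $\mu'$. As $x_z$ ranges over $X$, the two partial derivatives differ somewhere by at least $(\kappa-o(1))M>0$.

2. Give all tags the same value $x$. Let $M_y$ be the total mass of the pairs $(z,y)$ with $\beta_z=-1$. Since $\nabla L_{\mu,+}=0$ at $\theta_{\mu,+}$, the function in question equals
$$\sum_yM_y\big[S^\xi_{-,y}(x)-S^\xi_{+,y}(x)+o(1)\big],\qquad\xi=\nabla\tau(\theta^\circ).$$
By the same independence bound for the functions $S^\xi_{\sigma,y}$, it is nonzero for some $x$. □

**Proof of Theorem 5.2.** Fix $Z$, $m$, $A$ and tags as in Lemma 5.4. Put $o_\mu=\theta_{\mu,+}$ and $e_\mu=\theta_{\mu,A(\mu)}$. Call $\mu$ *active* if $A(\mu)_z=-1$ for some $z$ in its sample. Otherwise $T_{\mu,A(\mu)}=T_{\mu,+}$.

Training will first approach $o_\mu$ with all phases equal to $+$. The prefixes then recognize the sample and switch to the pattern $A(\mu)$. They keep this pattern while the weights move on to $e_\mu$.

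*Step 1: separating the threshold values.* Let $E$ be the finite set of all values $\tau(o_\mu)$. For active $\mu$ define the compact countable set
$$\Gamma_\mu=\{\tau(T^t_{\mu,A(\mu)}(o_\mu)):t\ge1\}\cup\{\tau(e_\mu)\},$$
and let $\Gamma$ be the union of these sets. For all but countably many $\eta$:

- (i) $\tau(o_\mu)\ne\tau(o_{\mu'})$ if $A(\mu)\ne A(\mu')$.
- (ii) $\Gamma_\mu\cap\Gamma_{\mu'}=\emptyset$ if $A(\mu)\ne A(\mu')$.
- (iii) $\Gamma\cap E=\emptyset$.
- (iv) Every $T_{\mu,\beta}$ pulls null sets back to null sets, on $\mathcal T$ and on $B$.

Assertion (i) is part 1 of Lemma 5.4. Each function $\eta\mapsto\tau(T^t_{\mu,A(\mu)}(o_\mu))$ is analytic on $[0,\eta_1]$ and equals $\tau(o_\mu)$ at $\eta=0$. By part 1, any two values compared in (ii) therefore differ at $\eta=0$. So they coincide for only finitely many $\eta$.

For (iii), part 1 gives $\tau(e_\mu)\notin E$ for active $\mu$. The other elements of $\Gamma_\mu$ are nonconstant functions of $\eta$, since their derivatives at $0$ are $-t\,\nabla\tau\cdot\nabla L_{\mu,A(\mu)}(o_\mu)\ne0$ by part 2.

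For (iv), choose one point in each component of the domain. The Jacobian determinant there is a polynomial in $\eta$ with constant term $1$.

Up to renaming, there are only countably many triples $(Z,m,A)$. So one countable exceptional set serves for all of them. Fix $\eta$ outside it.

*Step 2: choosing the patterns.* A *default run* for $\mu$ uses arbitrary patterns before time $t_0$ and the pattern $+$ afterwards. For each $\theta_0$ there are finitely many such runs, and those for $\mu$ converge to $o_\mu$. By (iv) and $\nabla\tau\ne0$, almost surely none of them has $\tau(\theta_t)\in E\cup\Gamma$ at a time $t\ge t_0$. By (iii), their threshold values then stay at positive distance from the compact set $\Gamma\cup(E\setminus\{\tau(o_\mu)\})$.

Make the following choices in order.

1. Choose $r_1>0$ so that, outside an event of probability $\delta$, all these distances exceed $r_1$. Require also that $3r_1$ is smaller than the distances between distinct points of $E$ and between the disjoint sets in (ii) and (iii).
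2. Choose $r>0$ so that points of $B$ within distance $r$ have threshold values within $r_1/2$.
3. Choose $t_1>t_0$ so that every default run for $\mu$ is within $r$ of $o_\mu$ from time $t_1$ on.
4. Choose $r_2<r_1$ so that, outside a further event of probability $\delta$, no default run has $|\tau(\theta_t)-\tau(o_\mu)|\le r_2$ for $t_0\le t<t_1$.

Define $\chi:\mathbb R\to\{\pm1\}^Z$ to be $A(\mu)$ on the open $r_1$-neighbourhood of $\Gamma_\mu$ and on the open $r_2$-neighbourhood of $\tau(o_\mu)$. Let it be $+$ elsewhere. By (i)–(iii) this is well defined, and it has finitely many discontinuities.

An *ideal run* uses arbitrary patterns before $t_0$ and the pattern $\chi(\tau(\theta_t))$ afterwards. It agrees with a default run until the first time $t_2\ge t_0$ with $|\tau(\theta_{t_2})-\tau(o_\mu)|<r_2$. This time is finite and at least $t_1$, so $|\theta_{t_2}-o_\mu|\le r$.

Suppose $\mu$ is active. By induction and contraction, $\theta_{t_2+t}$ is within $r$ of $T^t_{\mu,A(\mu)}(o_\mu)$, and the pattern remains $A(\mu)$. If $\mu$ is not active, the run only meets the patterns $+$ and $A(\mu)$, and it coincides with the default run. In both cases it converges to $e_\mu$, and $\chi$ equals $A(\mu)$ near $\tau(e_\mu)$.

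*Step 3: building the sequences.* By (iv), the threshold values of the ideal runs almost surely miss the discontinuities of $\chi$. Their limits miss them too. So, outside a further event of probability $\delta$, all ideal runs from time $t_0$ on lie, together with their limits, in one compact set $K\subset B$ whose threshold values miss the discontinuities. Apply Lemma 4.2 to $K$ and each coordinate $\chi_z$ to obtain the prefix $\pi_z$.

For almost every $\theta\in\mathcal T$, the state $u_\theta(\pi_z)$ lies in the basin of $p_+$ or $p_-$. For $n\ge2$ this holds by contraction. For $n=1$ it follows from Lemma 4.3, because $u_\theta(\pi_z)-p_0(\theta)$ is analytic on $\{w<1\}$ and nonzero on $K$. By (iv), the run that uses the actual phases of the prefixes at every step is almost surely well defined up to time $t_0$. On the retained event it is one of the ideal runs. Denote it by $(\theta_t)$.

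Now put $s_z=(\pi_z,0^{2k},x',x_z)$, and let $\theta_t^{(k)}$ be true gradient descent on these sequences. By Lemma 2.4, near each $\theta_t$ the true loss converges in $C^2$ to the corresponding pattern loss as $k\to\infty$. By induction, $\theta_t^{(k)}\to\theta_t$ for every $t$.

The same lemma gives a closed ball $B_\mu\subset B$ around $e_\mu$ on which the true loss converges in $C^2$ to $L_{\mu,A(\mu)}$. On this ball, also $f_\theta(s_z)\to\phi_{A(\mu)_z}(\theta,x_z)$ uniformly, for all $z\in Z$. For large $k$, the true gradient step therefore contracts $B_\mu$ into itself, and $|f_\theta(s_z)-A(\mu)_z|<\delta$ there.

The ideal run enters the interior of $B_\mu$ at a finite time. So does the true run, for all $k$ beyond a bound depending on $\theta_0$. Until then it is as close to the ideal run as we like, which gives the bounds on the weights. There are finitely many $\mu$, so a single $k$ works outside a last event of probability $\delta$.

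The total probability of failure is at most $5\delta$. Replacing $\delta$ by $\delta/5$ completes the proof. □

## 6 Learnability

Fix $n$, $R>1$ and $\delta\le1/4$. Fix also an initialization scale, a step size, $\nu$ and $\alpha$ as in Theorem 5.2. Neither the network nor the algorithm changes below.

Following Zhang et al. (2017), one can measure the effective capacity of a training procedure by the number of arbitrary labels it fits. Here that number is unbounded.

**Corollary 6.1** *For every $N$ there are $N$ sequences with the following property. With probability at least $1-\delta$, for each of their $2^N$ labellings by $\pm1$, gradient descent on these examples and $\lceil2/\alpha\rceil N$ repetitions of the primer converges to a network that reproduces all $N$ labels within $\delta$.*

**Proof.** These training sets are admissible for large enough $m$. Apply Theorem 5.2 to any rule that returns the observed labels. □

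The same happens with independent sampling. As in Hammer and Tiňo (2003), we measure errors by the mean absolute deviation.

**Corollary 6.2** *For every sufficiently large $m$ there is a distribution on examples, with inputs and labels bounded independently of $m$, such that the following holds with probability at least $1-2\delta$. Gradient descent on $m$ independent examples converges, keeps $\max|W_{ij}|<R/n$, and returns a network whose true error exceeds its training error by at least $\alpha/8$.*

**Proof.** Let $|Z|=2m$. Let $A$ return the observed label at each observed point and $-1$ elsewhere. Draw an example from $\nu$ with probability $1-\alpha/4$. Otherwise draw $(s_z,1)$ with $z$ uniform in $Z$.

The frequencies of the finitely many primer examples converge in probability as $m\to\infty$, at a rate independent of $Z$. So the training set is admissible with probability tending to one. The errors on primer examples are bounded independently of $m$, so their contributions to the two errors differ by $o(1)$.

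At least half of $Z$ is unobserved, and this part contributes at least $(\alpha/8)(2-\delta)$ to the true error. The observed points of $Z$ contribute at most $(\alpha/4+o(1))\delta$ to the training error. The difference is at least $5\alpha/32-o(1)$. □

For $R<1$ and bounded output weights, Hammer and Tiňo (2003, Lemmas 3.9 and 5.5) prove distribution independent uniform convergence over all networks with $\max|W_{ij}|\le R/n$. Corollary 6.2 shows that for every $R>1$ such convergence fails, even at the single network that gradient descent returns from small random weights.

## 7 Discussion

We have shown that the bias of small weights towards definite memory puts no distribution independent restriction on the outcome of training. Gradient descent can reach every region of the weight space. Just beyond the contraction bound, it can implement every learning rule. Vanishing gradients do not prevent this: in our construction the gradient through the prefixes is arbitrarily small, although the prefixes determine the outputs.

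These are worst-case results, and they have limits.

- The prefixes tabulate the learning rule. Their length is in general at least exponential in $|Z|$, and we give no bound on the training time.
- Exact arithmetic is essential. Rounding the final weights to a fixed precision leaves a finite class, for which uniform convergence holds.
- The data depend on the step size and on the law of the initialization, though not on its outcome. We treat only full-batch descent and a linear output unit.
- The constant $\alpha$ may be small. For $n\ge2$, the primer contains large inputs and labels, although these do not grow with the sample.

It remains open whether a fixed network can be trained to fit $N$ arbitrary labels with sequence length and training time polynomial in $N$. In any case, a distribution independent explanation of why trained recurrent networks generalize needs an assumption beyond small initial weights and bounded training trajectories, such as limited length, limited precision or noise.

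## References

Abbe, E., Kamath, P., Malach, E., Sandon, C., and Srebro, N. (2021). On the power of differentiable learning versus PAC and SQ learning. *Advances in Neural Information Processing Systems*, 34.

Abbe, E., and Sandon, C. (2020). On the universality of deep learning. *Advances in Neural Information Processing Systems*, 33.

Albertini, F., and Sontag, E.D. (1993). For neural networks, function determines form. *Neural Networks*, 6:975–990.

Allen-Zhu, Z., and Li, Y. (2019). Can SGD learn recurrent neural networks with provable generalization? arXiv:1902.01028.

Amir, I., Koren, T., and Livni, R. (2021). SGD generalizes better than GD (and regularization doesn't help). *Conference on Learning Theory*.

Bengio, Y., Simard, P., and Frasconi, P. (1994). Learning long-term dependencies with gradient descent is difficult. *IEEE Transactions on Neural Networks*, 5(2):157–166.

Chen, M., Li, X., and Zhao, T. (2020). On generalization bounds of a family of recurrent neural networks. arXiv:1910.12947.

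Fathollah Pour, A., and Ashtiani, H. (2023). On the role of noise in the sample complexity of learning recurrent neural networks: exponential gaps for long sequences. arXiv:2305.18423.

Fefferman, C. (1994). Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 10:507–555.

Goel, S., Kakade, S., Kalai, A.T., and Zhang, C. (2022). Recurrent convolutional neural networks learn succinct learning algorithms. arXiv:2209.00735.

Hammer, B., and Tiňo, P. (2003). Recurrent neural networks with small weights implement definite memory machines. *Neural Computation*, 15(8):1897–1929.

Irwin, M.C. (1970). On the stable manifold theorem. *Bulletin of the London Mathematical Society*, 2:196–198.

Koiran, P., and Sontag, E.D. (1998). Vapnik–Chervonenkis dimension of recurrent neural networks. *Discrete Applied Mathematics*, 86:63–79.

Miller, J., and Hardt, M. (2019). Stable recurrent models. arXiv:1805.10369.

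Schliserman, M., Sherman, U., and Koren, T. (2024). The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization. arXiv:2401.12058.

Singer, D. (1978). Stable orbits and bifurcation of maps of the interval. *SIAM Journal on Applied Mathematics*, 35:260–267.

Wang, L., Shen, B., Hu, B., and Cao, X. (2021). On the provable generalization of recurrent neural networks. arXiv:2109.14142.

Zhang, C., Bengio, S., Hardt, M., Recht, B., and Vinyals, O. (2017). Understanding deep learning requires rethinking generalization. *International Conference on Learning Representations*.
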